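# Learning DNF with Queries under Persistent Noise of Unknown, Variable Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Shamir and Shwartzman proved that DNF is learnable under the uniform distribution from membership queries with persistent classification noise of constant rate. We remove the assumption on the rate. Each point $x$ may have its own unknown rate $\eta(x)\le 1/2$. An $s$-term DNF is then still learnable to within $\epsilon$ of the Bayes error in time polynomial in $n$, $s$ and $1/\epsilon$, provided $n\ge C\log(n/\epsilon)\log(ns/\epsilon)$. For $s=1/\epsilon=n$, the best earlier bound known to us is $n^{O(\log n/\log\log n)}$, obtained through agnostic learning. The proof has two parts:

(1) A max–min of averages over small subcubes turns the noisy oracle into one that may abstain, but essentially errs on one side only.

(2) A Fourier sieve learns from such an oracle.

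We also show that for statistical query algorithms of any fixed order, at $\epsilon=1/s$, the condition on $n$ is necessary up to a factor $O(\log\log s)$.

*Key words:* Membership Query, Persistent Noise, Massart Noise, Disjunctive Normal Form, Statistical Query

## 1 Introduction

What can be learned from a teacher who is more reliable on some examples than on others? If the teacher errs afresh each time, the learner can repeat a question until the answer is clear. Under *persistent* noise [11] repetition is useless. Every point receives one label, right or wrong, and keeps it.

Jackson's Harmonic Sieve [16] learns DNF under the uniform distribution from noise-free membership queries. Jackson, Shamir and Shwartzman [17] made it tolerate persistent noise. They wrote it in terms of second order statistical queries [SQ], extending Kearns' model [20], and corrected each query for the bias that the noise introduces. Faster sieves followed [4,7], and Feldman's [7] also tolerates persistent noise of constant rate.

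The correction in [17] is computed from the noise rate. An unknown constant rate can be found by trying values on a grid. An unknown *function* $\eta(x)$ cannot, and [17, Section 3] points this out as an obstacle to efficient learning.

Later work gives partial answers. When $\eta(x)\le\eta<1/2$, the noise is called Massart noise [22]. The boosting method of [5] for this model guarantees error $\eta+\epsilon$, which can be far above the error of the target. Kalai, Kanade and Mansour [18] learn DNF under adversarial errors, but only one-sided ones. One can also treat the noisy labels as an arbitrary function and learn agnostically. The fastest algorithm for this is Gheorghiu's [10, Theorem 1.1]. For $s$ terms and excess error $\epsilon$ it costs
$$\mathrm{poly}(n)\cdot 2^{O(U(1+\log(1/\epsilon)/\log 2U))},\qquad U=\lceil\log(2s/\epsilon)\rceil .$$
For $s=n$ this is polynomial at inverse polylogarithmic $\epsilon$, and is $n^{O(\log n/\log\log n)}$ at $\epsilon=1/n$. We know of no better earlier bound at $\epsilon=1/n$, even when $\eta(x)\le 1/10$ everywhere.

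Our main result (Theorem 4.3) is an algorithm that is polynomial in all of $n$, $s$ and $1/\epsilon$, for *every* rate function $\eta(x)\le 1/2$. Equivalently, for independent labels we assume only that a Bayes optimal classifier is an $s$-term DNF. The learner is told nothing about the rates. They may equal $1/2$ on an arbitrary set, and the running time does not depend on them. For comparison, learning Gaussian halfspaces under this noise has superpolynomial complexity in the ordinary SQ model [6].

Persistent noise always requires the domain to be large compared with the target. Our condition is $n\ge C\log(n/\epsilon)\log(ns/\epsilon)$ for an absolute constant $C$. For large $n$ it allows $s$ and $1/\epsilon$ up to $2^{\sqrt n/60}$, and so covers the polynomial range treated in [17]. We have not optimized the constants or the exponent. For noise of constant rate, [7] remains faster.

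The algorithm never estimates the rates. It recovers labels from averages over small subcubes. A vote among these averages would fail, since a few reliable labels across the boundary of the target can outweigh many unreliable ones on the correct side. We use instead a maximum of minima, which exploits the fact that almost every positive point has a short certificate.

Section 2 defines the noise models, and Section 3 gives the recovery procedure. Section 4 applies it to DNF, and also treats dependent noise and constant-depth circuits. Section 5 shows that the condition on $n$ is nearly optimal for SQ algorithms.

## 2 Classification noise models, subcube averages

Let $X=\{0,1\}^n$. Probabilities and expectations over $x\in X$ are uniform, $\log$ is to base 2, and $I(\cdot)$ is an indicator. The target $f:X\to\{-1,+1\}$ is a DNF with at most $s$ terms, where $+1$ means true.

A membership query at $x$ returns $y(x)=f(x)\xi(x)$. The signs $\xi(x)$ are independent, are drawn once before learning begins, and equal $-1$ with probability $\eta(x)$. We call $y$ the *table* and $m(x)=1-2\eta(x)$ the *margin*. There are three models, in increasing order of generality.

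**Model A: Constant rate.** $m(x)=\beta>0$ for all $x$. This is the persistent model of [17].

**Model B: Bounded rate.** $m$ is unknown, and $m(x)\ge\beta>0$ for all $x$.

**Model C: Arbitrary rate.** $m:X\to[0,1]$ is unknown and unrestricted.

In Model C the labels carry no information where $m=0$, so one cannot ask that $\Pr[h\ne f]$ be small. The error of a hypothesis $h$ against a fresh noisy label is $(1-\mathbf E[mfh])/2$, which is minimized by $f$. The goal is to make the *excess error* over this minimum small:
$$\mathrm{exc}(h)=\mathbf E[m\cdot I(h\ne f)].\tag{2.1}$$

*Remark:* One could instead measure errors against the table, as in agnostic learning. We have $\Pr[h\ne y]-\Pr[f\ne y]=\mathbf E[\xi\cdot I(h\ne f)]$. Given a run with $q$ queries, the unread labels keep their original law. Hence this quantity differs from $\mathrm{exc}(h)$ by at most $2q2^{-n}$ plus a centered term of standard deviation at most $2^{-n/2}$.

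For $S\subseteq\{1,\dots,n\}$, let $Q(x,S)$ be the subcube of points that agree with $x$ outside $S$. Write $\varphi[Q]$ for the average of a function $\varphi$ over $Q$. Given $0<\gamma\le1/2$, put
$$d=\lceil\log(4n/\gamma)\rceil,\qquad k=7d,\qquad \tau=2^{-3d},\qquad w=\lceil\log s\rceil+15d.\tag{2.2}$$
Our condition on the dimension is
$$n\ge196\,dw.\tag{2.3}$$

The learner will see the table only through numbers $A(Q)$, one for each subcube $Q$ of dimension $k$. We call these numbers *faithful* to $(f,m)$ if
$$f[Q]\cdot A(Q)\ \ge\ m[Q]-\tau\quad\text{whenever $f$ is constant on }Q.\tag{2.4}$$
Nothing is required on the other subcubes.

**Lemma 2.1** *In Model C, the averages $A(Q)=y[Q]$ are faithful with probability at least $1-2^{-n}$.*

**PROOF.** If $f$ is constant on $Q$, then $f[Q]\,y[Q]=\xi[Q]$, which has mean $m[Q]$. By Hoeffding's inequality, (2.4) fails on $Q$ with probability at most
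$$\exp(-2^k\tau^2/2)=\exp(-2^{d-1})\le e^{-4n}.$$
There are at most $3^n$ subcubes. $\square$

## 3 Subcube averages, recovery of labels

In this section we build a randomized oracle with answers in $\{-1,0,+1\}$, where $0$ is an abstention. Correcting a value from nearby points is a familiar idea: see [13] for functions of low sensitivity and [1] for linear functions. Those works correct a function that is close to the target, whereas our table may be pure noise on most of the cube. Random blocks of variables, on which a DNF becomes simple, are also central to [10], where they are used in a different way.

We need Håstad's switching lemma [15], in the form given by Beame [2, Lemma 1].

**Switching Lemma.** *Let a DNF on $n$ variables have terms of length at most $w$. Leave a uniformly random set of $\ell\le n/7$ variables free, and fix the others uniformly at random. The restricted function has decision tree depth at least $d$ with probability at most $(7w\ell/n)^d$.*

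The procedure `Clean`$(x)$ uses fresh coins on each call.

(i) Order the variables at random. From the beginning of this order take $w+1$ disjoint *blocks* $B_0,\dots,B_w$ of $14d$ variables each. There is room for them by (2.3).

(ii) Divide each block into $2d$ *groups* of 7 variables. Let $\mathcal S_i$ consist of all unions of $d$ groups of $B_i$. It has at most $4^d$ members, each of size $k$.

(iii) Compute
$$V=\max_{0\le i\le w}\ \min_{S\in\mathcal S_i}A(Q(x,S)).\tag{3.1}$$
Answer $+1$ if $V>\tau$, answer $-1$ if $V<-\tau$, and answer $0$ otherwise.

With $A(Q)=y[Q]$, a call makes at most $n2^{9d}$ membership queries and takes time polynomial in $n/\gamma$.

Let $F$ be the set of points that satisfy some term of $f$ of length at most $w$.

**Theorem 3.1** *Assume (2.3), and fix numbers $A(Q)$ faithful to $(f,m)$. Then, over uniform $x$ and the coins of* `Clean`:

*(a) if $x\in F$, the answer is never $-1$;*

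*(b) $\Pr[x\notin F\text{ and }\mathtt{Clean}(x)=+1]\le\gamma$;*

*(c) $\mathbf E[m(x)\cdot I(\mathtt{Clean}(x)\ne f(x))]\le\gamma$.*

**PROOF.** We first bound two exceptional events.

Let $Z=f^{-1}(+1)\setminus F$. Its points satisfy terms longer than $w$, so $\Pr[Z]\le s2^{-w}\le2^{-15d}$. Say that a call is *bad* if, for some $i$, one of the following holds:

- the indicator of $F$, restricted to $Q(x,B_i)$, has decision tree depth at least $d$;
- $Q(x,B_i)$ meets $Z$.

Each $B_i$ is a uniformly random set of size $\ell=14d$, and (2.3) gives $7w\ell/n\le1/2$. So for fixed $i$ the first event has probability at most $2^{-d}$. The second has probability at most $2^{14d}\Pr[Z]\le2^{-d}$. Since $w+1\le n$,
$$\Pr[\text{bad}]\le2n2^{-d}\le\gamma/2.\tag{3.2}$$

Say that a call is *light* if $m[Q(x,S)]\le2\tau$ for some $S\in\bigcup_i\mathcal S_i$. Light calls may be frequent, but they carry little margin. For fixed $S$ the subcubes $Q(x,S)$ partition $X$. Averaging inside each of them gives
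$$\mathbf E_x\big[m(x)\,I(m[Q(x,S)]\le2\tau)\big]=\mathbf E_x\big[m[Q(x,S)]\,I(m[Q(x,S)]\le2\tau)\big]\le2\tau .$$
The sets $S$ are chosen independently of $x$, and there are at most $n4^d$ of them. Hence
$$\mathbf E[m(x)\,I(\text{light})]\le2n4^d\tau=2n2^{-d}\le\gamma/2.\tag{3.3}$$

Suppose $x\in F$, and let $T$ be a term of length at most $w$ that $x$ satisfies. One of the $w+1$ blocks, say $B_i$, contains no variable of $T$. For *every* $S\in\mathcal S_i$, all of $Q(x,S)$ satisfies $T$, so (2.4) gives
$$A(Q(x,S))\ge m[Q(x,S)]-\tau.$$
Thus $V\ge-\tau$, which proves (a). If the call is not light, then $V>\tau$ and the answer is $+1=f(x)$.

Suppose next that $x\notin F$ and the call is not bad. Then $x\notin Z$, so $f(x)=-1$. Consider any block $B_i$. On $Q(x,B_i)$, the indicator of $F$ has a decision tree in which the path of $x$ reads fewer than $d$ variables. These lie in fewer than $d$ of the $2d$ groups, so some $S\in\mathcal S_i$ avoids them all. The subcube $Q(x,S)$ is then disjoint from $F$, and it is also disjoint from $Z$. So $f=-1$ on it, and (2.4) gives
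$$A(Q(x,S))\le\tau-m[Q(x,S)].$$
Every block has such a set $S$. Hence $V\le\tau$, and (b) follows from (3.2). If in addition the call is not light, then $V<-\tau$ and the answer is $-1=f(x)$.

We have shown that a call which is neither bad nor light returns $f(x)$. Since $m\le1$, part (c) follows by adding (3.2) and (3.3). $\square$

Part (a) has no exceptional set. This is what allows $\gamma$ to be of order $\epsilon$ below, with no dependence on $s$.

## 4 Applications

We first recall the Fourier tools and use them to learn from an abstaining oracle. Combining this with Section 3 gives the main theorem. We then give a simpler analysis for Model B, which extends to deeper circuits.

### 4.1 The Fourier transform

Let $\chi_J(x)=(-1)^{\sum_{j\in J}x_j}$ and $\hat R(J)=\mathbf E[R\chi_J]$. The $\{0,1\}$-valued indicator of a satisfiable term $T$ is a product of factors $(1\pm\chi_{\{j\}})/2$. The absolute values of its coefficients therefore sum to 1, and
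$$|\mathbf E[TR]|\le\max_J|\hat R(J)|.\tag{4.1}$$

We use the algorithm of Goldreich and Levin [12,21], called `WP` in [17], in the following standard form.

**Lemma 4.1** *Suppose that independent calls to a procedure at $x$ return values in $[-1,1]$ with mean $R(x)$. In time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$, and with probability at least $1-\delta$,* `WP` *either returns a signed parity $\chi=\pm\chi_J$ with $\mathbf E[R\chi]\ge\theta/2$, or correctly reports that $\max_J|\hat R(J)|\le\theta$.*

Randomized answers need no change in the usual proof. The algorithm estimates only expectations of $R(x)\chi_J(x)$ and of $R(x)R(x')\chi_J(x\oplus x')$. Independent calls give bounded unbiased estimates of both, even when $x=x'$.

### 4.2 A sieve for an abstaining oracle

The idea of testing a residual against each term of the DNF comes from [18,19]. Feldman [8] combined it with iterated Fourier updates. We adapt that argument to an oracle that may abstain.

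**Theorem 4.2** *Let $F$ be a union of at most $s$ terms. Let $L$ be a randomized oracle with answers in $\{-1,0,+1\}$ and independent calls. Suppose that $L$ never answers $-1$ on $F$, and that $\Pr[x\notin F,\ L(x)=+1]\le\gamma$. Then in time $\mathrm{poly}(n,s,1/\gamma,\log(1/\delta))$ one can find, with probability at least $1-\delta$, a threshold of parities $h$ such that*
$$\Pr[L(x)=-h(x)]\le5\gamma.$$

**PROOF.** Let $a(x)$ and $b(x)$ be the probabilities of the answers $+1$ and $-1$ at $x$. Put $\theta=\gamma/(6s)$ and $\sigma(t)=\min(1,\max(0,t))$. For a real function $p$ on $X$, define the residual
$$R_p=a\,(1-\sigma(p))-b\,\sigma(p).$$
One call to $L$ gives an unbiased estimate of $R_p(x)$: return $1-\sigma(p(x))$, $-\sigma(p(x))$ or $0$ according as the answer is $+1$, $-1$ or $0$.

Start with $p=0$ and apply `WP` to $R_p$. If it returns $\chi$, replace $p$ by $p+(\theta/2)\chi$ and repeat. Otherwise stop, and let $h(x)=+1$ exactly when $p(x)\ge1/2$.

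Assume for now that all runs of `WP` succeed. To bound their number, consider
$$\Psi(p)=\mathbf E\Big[a(x)\int_{p(x)}^{\infty}(1-\sigma(t))\,dt+b(x)\int_{-\infty}^{p(x)}\sigma(t)\,dt\Big].$$
We have $\Psi\ge0$ and $\Psi(0)\le1/2$. The derivative of the bracket with respect to $p(x)$ is $-R_p(x)$. This derivative is 1-Lipschitz in $p(x)$, since $a+b\le1$. Hence each update satisfies
$$\Psi\big(p+\tfrac\theta2\chi\big)\le\Psi(p)-\tfrac\theta2\,\mathbf E[R_p\chi]+\tfrac{\theta^2}8\le\Psi(p)-\tfrac{\theta^2}8 .$$
There are thus at most $4/\theta^2$ updates. We impose this limit on the algorithm, and give each run of `WP` failure probability $\delta/(1+4/\theta^2)$.

At termination, every coefficient of $R_p$ is at most $\theta$ in absolute value. On each term $T$ of $F$ we have $b=0$, so by (4.1)
$$\mathbf E[T\,a\,(1-\sigma(p))]=\mathbf E[TR_p]\le\theta.$$
Summing over the terms and adding the points outside $F$ gives
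$$\mathbf E[a(1-\sigma(p))]\le s\theta+\gamma.\tag{4.2}$$
The constant coefficient controls the errors of the other sign:
$$\mathbf E[b\,\sigma(p)]=\mathbf E[a(1-\sigma(p))]-\hat R_p(\emptyset)\le(s+1)\theta+\gamma.\tag{4.3}$$
Finally, $I(h=-1)\le2(1-\sigma(p))$ and $I(h=+1)\le2\sigma(p)$. By (4.2) and (4.3),
$$\Pr[L(x)=-h(x)]\le4\gamma+(4s+2)\theta\le5\gamma.\qquad\square$$

### 4.3 Learning DNF under arbitrary rates

**Theorem 4.3** *Let $0<\epsilon,\delta<1$ and $d=\lceil\log(24n/\epsilon)\rceil$, and assume*
$$n\ge196\,d\,(\lceil\log s\rceil+15d).\tag{4.4}$$
*There is a membership query algorithm, given only $n,s,\epsilon,\delta$ and running in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$, with the following property. For every $s$-term DNF $f$ and every rate function $\eta:X\to[0,1/2]$ of persistent noise, it outputs a threshold of parities $h$ such that*
$$\mathrm{exc}(h)\le\epsilon$$
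*with probability at least $1-\delta-2^{-n}$.*

*More generally, the conclusion holds with probability at least $1-\delta$ on every fixed table whose subcube averages are faithful to $(f,m)$, with the parameters (2.2) for $\gamma=\epsilon/6$.*

**PROOF.** Put $\gamma=\epsilon/6$, so that (4.4) is (2.3). By Lemma 2.1 it suffices to prove the second statement. Once the table is fixed, calls to `Clean` are independent. By Theorem 3.1(a,b) we may apply Theorem 4.2 with $L=\mathtt{Clean}$. Let $h$ be its output.

If $h(x)\ne f(x)$, then any answer of `Clean` at $x$ either differs from $f(x)$ or equals $-h(x)$. By Theorem 3.1(c),
$$\mathrm{exc}(h)\le\mathbf E[m\cdot I(\mathtt{Clean}\ne f)]+\Pr[\mathtt{Clean}=-h]\le6\gamma=\epsilon.$$
The sieve makes polynomially many calls, and each takes polynomial time. $\square$

When the margin is rarely small, the target itself is recovered.

**Corollary 4.4** *Let $0<\beta\le1$, and assume (4.4) with $\epsilon\beta/2$ in place of $\epsilon$. In time $\mathrm{poly}(n,s,1/\epsilon,1/\beta,\log(1/\delta))$ one obtains $\Pr[h\ne f]\le\epsilon$, with probability at least $1-\delta-2^{-n}$, in each of these cases:*

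*(a) Model C with $\Pr[m<\beta]\le\epsilon/2$. This includes Models A and B.*

*(b) Any table, however chosen, in which at most a fraction $(1-\beta)/2$ of the labels is wrong in each subcube of dimension $7\lceil\log(48n/(\epsilon\beta))\rceil$.*

**PROOF.** Run the algorithm with accuracy $\epsilon\beta/2$, and use
$$\Pr[h\ne f]\le\Pr[m<\beta]+\mathrm{exc}(h)/\beta.$$
In case (b) take $m\equiv\beta$, for which the averages are faithful. $\square$

Case (a) in Model A gives the DNF theorem of [17]. It also gives polynomial time under Tsybakov's condition $\Pr[m<t]\le c\,t^{\alpha}$, for fixed $c,\alpha>0$.

Independence of the noise, one of the two ingredients of the analysis in [17], can be dropped as well. Suppose that, in some fixed order of the points, each $\xi(x)$ has conditional mean at least $m(x)$ given its predecessors. The Azuma–Hoeffding inequality then gives the same bound in Lemma 2.1. An adversary may afterwards inspect the table and repair any set of wrong labels, since this only increases each $\xi[Q]$.

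### 4.4 An alternate analysis for bounded rates

In Model B a vote among subcubes is enough, and it does not need the target to be a DNF.

Following Rossman [24], call $f$ *$\lambda$-critical*, for $\lambda\ge1$, if the following holds for all $\rho$ and $t$. When each variable is left free independently with probability $\rho$ and the others are fixed uniformly, the decision tree depth is at least $t$ with probability at most $(\rho\lambda)^t$. Circuits of polynomial size and fixed depth $D$ are $O(\log^{D-1}n)$-critical [14,24].

**Theorem 4.5** *Let $f$ be $\lambda$-critical, and put $k'=\lceil\log(4n/\beta^2)\rceil$ and $t=\lfloor n/(8\lambda k')\rfloor$. There is a randomized procedure, running in time $\mathrm{poly}(n/\beta)$, with the following property in Model B. With probability at least $1-2^{-n}$ over the table, it computes $f(x)$ with error probability at most $2^{1-t}$ over uniform $x$ and its own coins.*

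**PROOF.** For a subcube $Q$ of dimension $k'$, Hoeffding's inequality gives $\Pr[\xi[Q]\le0]\le e^{-2n}$. So with probability at least $1-2^{-n}$, every such subcube has $\xi[Q]>0$. Fix a table with this property. We may assume $t\ge1$.

Put each variable in a set $B$ independently with probability $1/(2\lambda)$. By Chernoff's bound, $|B|\ge n/(4\lambda)\ge2tk'$ except with probability $e^{-n/(16\lambda)}\le2^{-t}$. Take $2t$ disjoint subsets $S$ of $B$ of size $k'$, and output the majority of the signs of $y[Q(x,S)]$.

Except with probability $2^{-t}$, the restriction of $f$ to $Q(x,B)$ has a decision tree of depth less than $t$. At least $t+1$ of the sets $S$ then avoid the path of $x$. On their subcubes $f$ is constant, so they vote for $f(x)$. $\square$

By a union bound, a noise-free learner that makes $q$ queries, each uniformly distributed, runs in Model B with additional failure probability at most $2^{-n}+q2^{1-t}$.

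The learner of [10, Theorem 1.2] makes such queries. For fixed depth $D\ge3$, polynomial size and inverse polynomial error, it takes time $2^{O(\log^{D-1}n/\log\log n)}$. For inverse polynomial $\beta$ we have $t=n/\mathrm{polylog}(n)$, so the same time bound holds in Model B. At this accuracy, the agnostic bound [10, Theorem 1.3] has one more factor of $\log n$ in the exponent.

## 5 Higher order queries, small dimension

For $\epsilon=1/s$, condition (4.4) holds once $n\ge C\log^2s$. With unlimited computation, $n\ge C\log s$ would do: a polynomial sample then has no repeated points with high probability, and one can minimize the empirical error. We show that SQ algorithms cannot close this gap.

An SQ of order $r$ in the sense of [17], applied to noisy labels, averages a functional of $r$ labeled points over an arbitrary distribution on $X^r$. This average is a polynomial of degree at most $r$ in the entries of the table. We therefore define a *query of order $r$* to be any such polynomial $\Phi$, together with a tolerance $\tau>0$. An *oracle* is any map that assigns to each query a number within $\tau$ of $\mathbf E_y\Phi(y)$.

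Under persistent noise, even reading the whole table yields only one sample of $\Phi(y)$. We call the query *feasible* if $\tau$ is at least the standard deviation of $\Phi(y)$. Tolerances tied to the variance appear in [9].

An *SQ learner* asks only feasible queries. For every instance of Model C and every oracle, it must achieve $\mathrm{exc}(h)\le\epsilon$ with probability at least $2/3$. Its computation is unrestricted. The algorithm of Theorem 4.3 is an SQ learner of order 1: its queries $y[Q]$ have standard deviation at most $2^{-k/2}\le\tau$, and the answers of any oracle are faithful.

**Theorem 5.1** *There are constants $c,\kappa_0>0$ such that the following holds for all large $s$. Let $n\ge\log s$ and $r\ge1$, and suppose*
$$\kappa=\frac{\log^2s}{r\,n\log\log s}\ge\kappa_0.$$
*Then every SQ learner of order $r$ for $s$-term DNF with $\epsilon=1/s$ needs at least $s^{c\kappa}$ queries.*

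For fixed $r$, the bound is superpolynomial whenever $n=o(\log^2s/\log\log s)$. As in [3], the oracle will give answers that do not depend on the target. We hide the target in products of random lookup tables. These cancel whenever some point reads a cell that no other point reads, a device familiar from Siegel's hash functions [25].

**PROOF.** Let $K$ be the largest even integer not exceeding $(\log s)/17$, and put
$$\alpha=\lceil n(1+\ln2n)/(8K)\rceil.$$
Let $t$ be the largest even integer with $rt\alpha\le K$. Since $\log s\le n\le\log^2s$, we have $\alpha=O(n\log\log s/\log s)$. So for large $\kappa_0$ we have $2\le t\le K$ and $t=\Omega(\kappa)$.

*Windows.* There are sets of variables $W_1,\dots,W_K$, each of size between $4K$ and $16K$, such that any $\alpha$ of them leave fewer than $K$ variables uncovered. To see this, put each variable in each window independently with probability $8K/n$. By Chernoff's bound the size condition fails with probability at most $2Ke^{-K}$. The covering condition fails with probability at most
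$$2^Kn^K\exp(-8K^2\alpha/n)\le e^{-K}.$$

Fix such windows. For each $x$, at most $2^K\cdot2^K$ points, including $x$, agree with $x$ on $\alpha$ or more windows. A greedy choice therefore gives a set $\Gamma\subseteq X$ of density at least $4^{-K}$ in which distinct points agree on at most $\alpha-1$ windows. Since $(rt-1)(\alpha-1)\le K-2$, we obtain:

(5.1) In any set of at most $rt$ points of $\Gamma$, each point has two windows on which it differs from all the others.

*Instances.* Choose independent uniformly random functions $\phi_j:\{0,1\}^{W_j}\to\{-1,+1\}$, and write $z_j(x)=\phi_j(x|_{W_j})$. Let $f(x)=+1$ exactly when some $z_j(x)=-1$. This is a DNF with at most $K2^{16K}\le s$ terms. Put
$$u(x)=\frac1K\sum_{j}\prod_{i\ne j}z_i(x)=\Big(\prod_iz_i(x)\Big)\cdot\frac1K\sum_jz_j(x).$$
If $f(x)=-1$, then $u(x)=1$. If all $z_j(x)=-1$, then $u(x)=-1$ because $K$ is even. In every other case $|u(x)|\le1-2/K$. Let the label at $x$ have mean
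$$g(x)=2^{-K}\,I(x\in\Gamma)\,(1-1/K-u(x)).$$
Then $g=mf$ with $0\le m\le1$, and $m\ge2^{-K}/K$ on $\Gamma$. So this is an instance of Model C.

The *null instance* has target identically $+1$ and label means $g_0(x)=2^{-K}I(x\in\Gamma)(1-1/K)$.

*One query.* Let $(\Phi,\tau)$ be feasible for the null instance. Put $v_x=(1-g_0(x)^2)^{1/2}\ge1/2$, and expand $\Phi$ in the orthonormal basis of that instance:
$$\Phi(y)=\sum_{Y\subseteq X,\ |Y|\le r}c_Y\prod_{x\in Y}\frac{y(x)-g_0(x)}{v_x},\qquad\sum_{Y\ne\emptyset}c_Y^2\le\tau^2.$$
The difference between the means of $\Phi$ under $g$ and under $g_0$ is
$$\Delta=\sum_{\emptyset\ne Y\subseteq\Gamma}c'_Y\prod_{x\in Y}u(x),$$
where the $c'_Y$ do not depend on $\phi$ and $|c'_Y|\le(2^{1-K})^{|Y|}|c_Y|$.

Expand $\mathbf E_\phi\Delta^t$ over tuples $(Y_1,\dots,Y_t)$. Suppose some point $x$ belongs to exactly one $Y_i$. Each monomial of $u(x)$ omits only one window. By (5.1) it therefore contains a uniform sign independent of all the other factors, and the tuple contributes zero. For any other tuple, the product of the values of $u$ is at most 1 in absolute value.

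We compare with the independent variables $\zeta_x=e_x+e'_x+e_xe'_x$, where all $e_x,e'_x$ are independent uniform signs. They satisfy $\mathbf E\zeta_x=0$, and $\mathbf E\zeta_x^j=(3^j+3(-1)^j)/4\ge1$ for $j\ge2$. Tuple by tuple, we get
$$\mathbf E_\phi\Delta^t\le\mathbf EP^t,\qquad P=\sum_{\emptyset\ne Y\subseteq\Gamma}|c'_Y|\prod_{x\in Y}\zeta_x.$$
The hypercontractive inequality [23, Chapter 9] states that $\|P\|_t^2\le\sum_J(t-1)^{|J|}\hat P(J)^2$ for $t\ge2$. Each $Y$ contributes $3^{|Y|}$ characters of degree at most $2|Y|$, and different sets $Y$ contribute different characters. Since $t\le K$ and $K$ is large,
$$\|P\|_t^2\le\sum_{Y\ne\emptyset}(12\,t^2\,4^{-K})^{|Y|}c_Y^2\le2^{-K}\tau^2.$$
By Markov's inequality,
$$\Pr_\phi[\,|\Delta|>\tau\,]\le2^{-Kt/2}.\tag{5.2}$$

*One hypothesis.* Fix $h$. It is constant on some $\Gamma'\subseteq\Gamma$ of density at least $4^{-K}/2$ in $X$. Let $\nu$ be the fraction of $\Gamma'$ on which $f=-1$, so that $\mathbf E_\phi\nu=2^{-K}$.

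Two independent random points of $\Gamma'$ agree on some window with probability at most $K2^{-4K}\cdot2\cdot4^K$. If they agree on none, their values of $f$ are independent. Otherwise the two events $\{f=-1\}$ have covariance at most $2^{-K}$. Hence $\mathrm{Var}\,\nu\le2K2^{-3K}$.

By Chebyshev's inequality, $|\nu-2^{-K}|\le2^{-K-1}$ except with probability $8K2^{-K}$. When this holds, both $\nu$ and $1-\nu$ are at least $2^{-K-1}$, so
$$\mathrm{exc}(h)\ge\frac{2^{-K}}K\cdot\frac{4^{-K}}2\cdot2^{-K-1}>\frac1s.\tag{5.3}$$

*The oracle.* On the instance given by $\phi$, answer each query with its mean under $g_0$ if that is within tolerance, and with its true mean otherwise.

Fix the coins of a learner that makes at most $q$ queries. Its run on the null instance, with exact answers, determines feasible queries and a hypothesis, none of which depends on $\phi$. By (5.2), its run on the random instance is the same except with probability $q2^{-Kt/2}$. Applying (5.3) and averaging over the coins,
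$$2/3\le q\,2^{-Kt/2}+8K2^{-K}.$$
Therefore $q\ge2^{Kt/2-1}=s^{\Omega(\kappa)}$. $\square$

For $\epsilon=1/s$ and fixed order, polynomially many statistical queries thus suffice when $n\ge C\log^2s$, and do not suffice when $\log s\le n=o(\log^2s/\log\log s)$. We do not know whether an efficient algorithm outside the SQ model can succeed in the latter range once $n=\omega(\log s)$.
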